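# Optimal design with random loads: how far the Karhunen–Loève truncation can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of a two-phase conductor in a cube of dimension $d\ge2$, with the conditional value-at-risk (CVaR) of the negative energy as objective. The load is Gaussian, with a stationary fluctuation whose spectral density is temperate and whose spectral energies decay like $j^{-r}$. We ask how well a load with $N$ random terms can reproduce the objective, uniformly over all composite designs and all risk levels, the error at each level being weighted by that level. Karhunen–Loève truncation has an error of order at least $N^{1-r}$. We show that the best possible order is $N^{-r}$, up to logarithmic factors. The lower bound is proved at the risk-neutral level and allows arbitrary modes and coefficient distributions. The upper bound is attained by plane waves with low-discrepancy frequencies. For the exponential covariance in the plane, $r=3$.

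## 1 Introduction

In optimal design under a random load, the objective depends on infinitely many right-hand sides. For computations the load is replaced by a finite expansion, and each term costs one state equation per design. The expansion is fixed before the design is known, so it should be accurate for all admissible designs. In the homogenization method [2] these are matrix fields with no regularity.

Alphonse, Kunštek and Vrdoljak [3] developed a risk-averse theory for two-phase conductors, including existence of relaxed solutions, optimality conditions and an optimality criteria algorithm. Their computations use a Gaussian load with exponential covariance on a square, truncated after $N$ Karhunen–Loève (KL) terms. The resulting error is not estimated there. We determine how much can be gained by choosing the $N$ terms differently.

KL truncation is optimal for approximating the load itself in mean square, see e.g. [13]. Dambrine, Dapogny and Harbrecht [8] used the fact that the mean of a quadratic shape functional depends only on the second moments of the load, which they approximated in low rank. Zhang, de Sturler and Paulino [16] replaced many load cases by a few random combinations. Saibaba and Ipsen [10] proved uniform bounds of Monte Carlo order for such estimators, with constants depending on the size of the parameter set. We know of no earlier lower bound for arbitrary expansions in this setting, and of no expansion shown to attain one.

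We now describe the problem. Let $\Omega=(0,1)^d$ with $d\ge2$, and let $0<\alpha<\beta$. The set $\mathcal A$ of relaxed designs consists of the measurable pairs $(\theta,\mathbf A)$ with $0\le\theta\le1$ and $\mathbf A\in K(\theta)$ a.e., where $K(\theta)$ is recalled in (2.1). The energy of a load $h\in H^{-1}(\Omega)$ is
$$\mathcal E_{\mathbf A}(h)=\langle h,u\rangle,\qquad -\operatorname{div}(\mathbf A\nabla u)=h,\quad u\in H^1_0(\Omega).$$
For $0<\gamma\le1$ we use the formula [9]
$$\operatorname{CVaR}_\gamma[X]=\inf_{t\in\mathbb R}\big\{t+\gamma^{-1}\mathbb E(X-t)_+\big\},\tag{1.1}$$
so that $\operatorname{CVaR}_1=\mathbb E$. Given a random load $f$ and a regularizer $\varrho$, the problem treated numerically in [3, §4] has the form
$$\min_{(\theta,\mathbf A)\in\mathcal A}\ \operatorname{CVaR}_\gamma[-\mathcal E_{\mathbf A}(f)]+\varrho(\theta).\tag{P}$$

An *$N$-term load* is a random load $\tilde f=\tilde f_0+\sum_{j=1}^N\xi_j\tilde f_j$ with deterministic $\tilde f_j\in H^{-1}(\Omega)$ and square-integrable coefficients $\xi_j$ of any joint distribution. Its error is
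$$\operatorname{err}(\tilde f)=\sup_{0<\gamma\le1}\ \sup_{(\theta,\mathbf A)\in\mathcal A}\gamma\,\big|\operatorname{CVaR}_\gamma[-\mathcal E_{\mathbf A}(f)]-\operatorname{CVaR}_\gamma[-\mathcal E_{\mathbf A}(\tilde f)]\big|.$$
A design that solves (P) for $\tilde f$ is within $2\operatorname{err}(\tilde f)/\gamma$ of the optimal value for $f$.

Suppose that $f-\mathbb Ef$ is stationary and Gaussian, with a temperate spectral density and decay exponent $r>1$ (Assumption 2.1). We prove that
$$c\,\frac{N^{-r}}{(\log N)^{3}}\ \le\ \inf_{\tilde f}\operatorname{err}(\tilde f)\ \le\ C\,N^{-r}(\log N)^{d+1/2},\qquad N\ge8,\tag{1.2}$$
where the infimum runs over all $N$-term loads. KL truncation has error at least $cN^{1-r}$. Up to logarithms, one can therefore gain a factor $N$ and no more.

**Example 1.1.** The exponential covariance of [3] has $r=2+2/d$, see Section 4.1. In the plane, the best error is thus $N^{-3}$ up to logarithms, while KL truncation cannot do better than $N^{-2}$. A Matérn covariance of smoothness $\nu>0$ has $r=1+(2\nu+2)/d$.

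**Remark 1.2.** Our lower bounds use the level $\gamma=1$ and concern the accuracy of the objective. We do not claim them for a single level $\gamma<1$, or for the suboptimality of a particular computed design. They also do not cover methods that reconstruct the solution operator nonlinearly from computed states, such as [12].

The paper is organized as follows. Section 2 states the assumption on the load and treats truncation. Section 3 proves the lower bound in (1.2), by showing that the mean energies of all designs determine the local second moments of the load in a stable way. Section 4 constructs an expansion attaining the upper bound. Section 5 lists some open questions.

## 2 Stationary loads and truncated expansions

We use the norm $\|\nabla u\|_{L^2}$ on $H^1_0(\Omega)$ and the dual norm on $H^{-1}(\Omega)$. We write
$$e_k(x)=e^{ik\cdot x},\qquad \langle k\rangle=(1+|k|^2)^{1/2},\qquad \hat\phi(k)=\int\phi\,e_{-k}\,dx.$$
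Positive constants $c,C$, and those implicit in $\asymp$, never depend on $N$, $\tilde f$, $\gamma$ or the design. Unless stated otherwise they may depend on $d,\alpha,\beta$ and the law of $f$.

For $0<\vartheta<1$, let $\lambda^-=(\vartheta/\alpha+(1-\vartheta)/\beta)^{-1}$ and $\lambda^+=\vartheta\alpha+(1-\vartheta)\beta$. By [2, Theorem 2.2.13], $K(\vartheta)$ consists of the symmetric matrices whose eigenvalues $\lambda_i$ lie in $[\lambda^-,\lambda^+]$ and satisfy
$$\sum_i\frac1{\lambda_i-\alpha}\le\frac1{\lambda^--\alpha}+\frac{d-1}{\lambda^+-\alpha},\qquad \sum_i\frac1{\beta-\lambda_i}\le\frac1{\beta-\lambda^-}+\frac{d-1}{\beta-\lambda^+}.\tag{2.1}$$
Also $K(0)=\{\beta\mathbf I\}$ and $K(1)=\{\alpha\mathbf I\}$. For every design, $\mathcal E_{\mathbf A}$ is therefore the square of a Hilbert norm, with
$$\beta^{-1}\|h\|_{H^{-1}}^2\le\mathcal E_{\mathbf A}(h)\le\alpha^{-1}\|h\|_{H^{-1}}^2.\tag{2.2}$$

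**Assumption 2.1.** We have $f=f_0+g$, where $f_0\in H^{-1}(\Omega)$ is deterministic and $g$ is a centered Gaussian field with
$$\mathbb E\,g(x)g(y)=\Gamma(x-y),\qquad \Gamma(z)=\int_{\mathbb R^d}e^{ik\cdot z}\,\Sigma(k)\,dk.$$
The density $\Sigma$ is positive, even and integrable, and has the following properties.

(i) It is temperate: for some $C_0>0$, $\Sigma(k+\xi)\le(1+C_0|\xi|)^{C_0}\,\Sigma(k)$ for all $k,\xi$.

(ii) For some $r>1$, the function $w(k)=\Sigma(k)\langle k\rangle^{-2}$ satisfies $|\{w>\tau\}|\asymp\tau^{-1/r}$ for all small $\tau>0$.

By (i), $\Sigma$ and $w$ vary by a bounded factor on the cells of any fixed lattice $\delta\mathbb Z^d$. Hence $\Sigma$ is bounded and summable over the lattice. If the lattice points $k_1,k_2,\dots$ are ordered by decreasing $w$, then (ii) gives
$$w(k_j)\asymp j^{-r},\qquad\text{and consequently}\qquad |k_j|\le Cj^{r/2},\tag{2.3}$$
with constants depending also on $\delta$.

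Both lower bounds use test functions that detect $f$ but annihilate a given expansion.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $O\subset\Omega$ be an open ball, and let $\tilde f$ be an $N$-term load, $N\ge2$. There is a complex linear space $\mathcal Y\subset C_c^\infty(O;\mathbb C)$ of dimension at least $N$ such that*
$$\langle\tilde f,\phi\rangle=0,\qquad \mathbb E|\langle f,\phi\rangle|^2\ge cN^{-r}\|\nabla\phi\|_{L^2}^2\qquad\text{for all }\phi\in\mathcal Y.\tag{2.4}$$
*Moreover, some nonzero $\phi\in\mathcal Y$ satisfies*
$$\mathbb E|\langle f,\phi\rangle|^2\ge c\,\frac{N^{-r}}{\log N}\,\|\nabla\phi\|_{L^\infty}^2.\tag{2.5}$$
*The constants may depend on $O$.*

*Proof.* Fix a nonzero $\zeta\in C_c^\infty(O)$ and put $\phi_k=\zeta e_k/\langle k\rangle$. Then
$$G_{kl}:=\mathbb E\,\langle g,\phi_k\rangle\overline{\langle g,\phi_l\rangle}=\frac1{\langle k\rangle\langle l\rangle}\int\hat\zeta(\xi-k)\,\overline{\hat\zeta(\xi-l)}\,\Sigma(\xi)\,d\xi.$$
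Property (i) and the rapid decay of $\hat\zeta$ give
$$G_{kk}\ge cw(k),\qquad |G_{kl}|\le C\sqrt{w(k)w(l)}\,\langle k-l\rangle^{-d-1}.$$
Fix an integer $L$ so large that the matrix $G_{kl}/\sqrt{w(k)w(l)}$, restricted to the lattice $2\pi L\mathbb Z^d$, has absolute off-diagonal row sums at most $c/2$. Let $\Lambda$ consist of the $2N+2$ points of this lattice with the largest values of $w$. For $y\in\mathbb C^\Lambda$ put $\phi^y=\sum_{k\in\Lambda}y_k\phi_k$. Diagonal dominance and (2.3) yield
$$\mathbb E|\langle f,\phi^y\rangle|^2\ge\mathbb E|\langle g,\phi^y\rangle|^2\ge cN^{-r}|y|^2.\tag{2.6}$$
The $e_k$, $k\in\Lambda$, are orthonormal in $L^2(\Omega)$, so $\|\nabla\phi^y\|_{L^2}\le C|y|$.

The conditions $\langle\tilde f_j,\phi^y\rangle=0$, $0\le j\le N$, define a subspace $Y\subset\mathbb C^\Lambda$ of dimension at least $N+1$. Its image $\mathcal Y$ under the injective map $y\mapsto\phi^y$ satisfies (2.4).

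For (2.5) we use the argument of Salem and Zygmund [11]. Let $(y^j)$ be an orthonormal basis of $Y$, and let $y=\sum_j\pm y^j$ with independent fair signs. Then $N\le|y|^2\le2N+2$, and by Bessel's inequality
$$\sum_j|\nabla\phi^{y^j}(x)|^2\le\sum_{k\in\Lambda}|\nabla\phi_k(x)|^2\le CN\qquad\text{for every }x.$$
By (2.3), $\nabla\phi^y$ has Lipschitz constant at most $CN^{1+r/2}$. Hoeffding's inequality and a union bound over a grid of spacing $N^{-1-r/2}$ give a choice of signs with $\|\nabla\phi^y\|_{L^\infty}^2\le CN\log N$. Together with (2.6), this proves (2.5). ∎

The KL truncation of $f$ is the conditional expectation of $f$ given the retained coefficients. The same holds for a truncation of any other expansion in independent centered variables, so the next result covers all of these.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let the $N$-term load $\tilde f$, $N\ge2$, be a conditional expectation of $f$. Then every design satisfies*
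$$\mathbb E\,\mathcal E_{\mathbf A}(f)-\mathbb E\,\mathcal E_{\mathbf A}(\tilde f)\ge cN^{1-r}.$$

*Proof.* By orthogonality, the left-hand side equals $\mathbb E\,\mathcal E_{\mathbf A}(f-\tilde f)$. Let $(\psi_j)$ be an $H^1_0$-orthonormal basis of the space $\mathcal Y$ from Lemma 2.2, for any fixed ball $O$. By (2.2) and (2.4),
$$\beta\,\mathbb E\,\mathcal E_{\mathbf A}(f-\tilde f)\ge\sum_j\mathbb E|\langle f-\tilde f,\psi_j\rangle|^2\ge cN\cdot N^{-r}.\qquad∎$$

## 3 A lower bound for arbitrary expansions

For a general expansion, errors in the energy can cancel, and the preceding proof fails. We instead vary the conductivity in two separate regions and measure their interaction.

Fix $\vartheta\in(0,1)$ and put $a_0=(\lambda^-+(d-1)\lambda^+)/d$. Since $d\ge2$, we have $\lambda^-<a_0<\lambda^+$. By strict convexity, $a_0\mathbf I$ satisfies both inequalities in (2.1) strictly. Hence there is $\delta_0\in(0,\frac12]$ such that $a_0(\mathbf I+\mathbf B)\in K(\vartheta)$ for all symmetric $\mathbf B$ of operator norm at most $\delta_0$.

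The first part of the argument needs neither stationarity nor Gaussianity.

**Assumption 3.1.** The random loads $f,\tilde f$ and the numbers $M,\varepsilon>0$ satisfy $\mathbb E\|f\|_{H^{-1}}^2+\mathbb E\|\tilde f\|_{H^{-1}}^2\le M$ and
$$|\mathbb E\,\mathcal E_{\mathbf A}(f)-\mathbb E\,\mathcal E_{\mathbf A}(\tilde f)|\le\varepsilon\qquad\text{whenever }\mathbf A\in K(\vartheta)\text{ a.e.}$$

We abbreviate $\varepsilon_*=\varepsilon\log^2(2+M/\varepsilon)$. With $\Delta$ the Dirichlet Laplacian, put $U=\nabla(-\Delta)^{-1}f$, $\tilde U=\nabla(-\Delta)^{-1}\tilde f$ and
$$\mathbf M(x,y)=\mathbb E\,U(x)\otimes U(y)-\mathbb E\,\tilde U(x)\otimes\tilde U(y).$$
This kernel belongs to $L^2(\Omega\times\Omega)$.

Let $P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\nabla H^1_0(\Omega)$. Away from the diagonal, its kernel is the mixed second derivative of the Green function:
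$$\mathbf P(x,y)=\frac{c_d}{|z|^d}\Big(\mathbf I-d\,\frac{z\otimes z}{|z|^2}\Big)+\mathbf H(x,y),\qquad z=x-y.\tag{3.1}$$
Here $c_d>0$, and $\mathbf H$ is smooth in $\Omega\times\Omega$.

The next lemma isolates the second-order term in the conductivity, which is familiar from small-amplitude homogenization [15].

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $p,q\in\mathbb R^d$ be unit vectors, and let $a,b\in L^\infty(\Omega;\mathbb C)$ have disjoint compact supports in $\Omega$. Then*
$$\Big|\iint a(x)b(y)\,\big(p\cdot\mathbf P(x,y)q\big)\big(p\cdot\mathbf M(x,y)q\big)\,dx\,dy\Big|\le C\varepsilon_*\|a\|_{L^\infty}\|b\|_{L^\infty},$$
*where $C$ depends only on $d,\alpha,\beta,\vartheta$.*

*Proof.* By bilinearity we may assume that $a,b$ are real and bounded by $\delta_0$. Put $\mathbf B_1=a\,p\otimes p$ and $\mathbf B_2=b\,q\otimes q$.

For $\mathbf A=a_0(\mathbf I+\mathbf B)$ with $\|\mathbf B\|_{L^\infty}\le\delta_0$, the state equation reads $a_0(I+P\mathbf B)\nabla u=U$. Therefore
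$$a_0\,\mathcal E_{\mathbf A}(f)=\sum_{j\ge0}(-1)^j\big(U,(P\mathbf B)^jU\big)_{L^2},$$
and the term $j=2$ equals $(\mathbf BU,P\mathbf BU)_{L^2}$. Write $F(\mathbf B)=a_0\big(\mathbb E\,\mathcal E_{\mathbf A}(f)-\mathbb E\,\mathcal E_{\mathbf A}(\tilde f)\big)$, and consider
$$\chi(t)=F(t\mathbf B_1+t\mathbf B_2)-F(t\mathbf B_1)-F(t\mathbf B_2)+F(0)=\sum_{j\ge2}\chi_jt^j.$$
We have $|\chi|\le4\beta\varepsilon$ on $[-1,1]$ and $|\chi_j|\le3M2^{-j}$. The coefficient $\chi_2$ is twice the integral in the statement.

Let $\pi$ be the Taylor polynomial of $\chi$ of degree $J=\lceil\log_2(2+M/\varepsilon)\rceil\ge2$. Then $|\pi|\le(4\beta+3)\varepsilon$ on $[-1,1]$. Applying Bernstein's inequality twice to the trigonometric polynomial $s\mapsto\pi(\sin s)$ gives
$$2|\chi_2|=|\pi''(0)|\le(4\beta+3)J^2\varepsilon.\qquad∎$$

We would like to divide by $p\cdot\mathbf Pq$, but this function has zeros. Using several pairs $p,q$ together removes the difficulty.

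**Lemma 3.3.** *There are an open ball $O$ with $\overline O\subset\Omega$, a finite set $V$ of unit vectors, and functions $m_{ij}^{pq}$ on $\mathbb R^{2d}$, each the Fourier transform of an integrable function, such that*
$$Y_{ij}=\sum_{p,q\in V}m_{ij}^{pq}(x,y)\,\big(p\cdot\mathbf P(x,y)q\big)(p\cdot\mathbf Yq)$$
*for all real $d\times d$ matrices $\mathbf Y$ and all $x\ne y$ in $O$. These objects depend only on $d$.*

*Proof.* Let $V$ consist of the coordinate vectors and their normalized pairwise sums. A quadratic form that vanishes on $V$ is zero. For a matrix $\mathbf X\ne0$, consider the linear map
$$\mathcal L_{\mathbf X}\mathbf Y=\big((p\cdot\mathbf Xq)(p\cdot\mathbf Yq)\big)_{p,q\in V}.$$
The polynomial $(p\cdot\mathbf Xq)(p\cdot\mathbf Yq)$ is a quadratic form in each of $p$ and $q$. If $\mathcal L_{\mathbf X}\mathbf Y=0$, it therefore vanishes identically, which forces $\mathbf Y=0$. Thus $\mathcal L_{\mathbf X}$ has the left inverse $(\mathcal L_{\mathbf X}^T\mathcal L_{\mathbf X})^{-1}\mathcal L_{\mathbf X}^T$. Its entries $n_{ij}^{pq}(\mathbf X)$ are smooth and homogeneous of degree $-1$ on $\{\mathbf X\ne0\}$.

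By (3.1), there is a small ball $O'$ about the center of $\Omega$ such that $|z|^d\mathbf P(x,y)$ stays in a compact set of nonzero matrices for $x\ne y$ in $O'$. Let $O$ be the concentric ball of half the radius, and take $\zeta\in C_c^\infty(O')$ equal to $1$ on $O$. Omitting indices, define
$$m(x,y)=\zeta(x)\zeta(y)\,n(\mathbf P(x,y))=\zeta(x)\zeta(y)\,|z|^d\,n\big(|z|^d\mathbf P(x,y)\big),$$
with $m=0$ on the diagonal and outside $O'\times O'$. The required identity holds.

It remains to bound the Fourier transform. In the variables $(x,z)$, formula (3.1) gives
$$|\partial_x^{\mathbf i}\partial_z^{\mathbf j}m|\le C_{\mathbf i\mathbf j}|z|^{d-|\mathbf j|}\qquad\text{for all multi-indices }\mathbf i,\mathbf j.$$
Split $m$ by a smooth dyadic partition of unity in $z$. After rescaling $z$, the piece with $|z|\asymp2^{-l}$ is $2^{-ld}$ times a function whose support and derivatives are bounded independently of $l$. The $L^1$ norm of the Fourier transform is invariant under invertible linear changes of variables. Hence $\|\hat m\|_{L^1}\le C\sum_{l\ge0}2^{-ld}<\infty$. ∎

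**Theorem 3.4.** *Let Assumption 3.1 hold, and let $O$ be as in Lemma 3.3. Then*
$$\big|\mathbb E|\langle f,\phi\rangle|^2-\mathbb E|\langle\tilde f,\phi\rangle|^2\big|\le C\,\varepsilon\log^2(2+M/\varepsilon)\,\|\nabla\phi\|_{L^\infty}^2$$
*for all $\phi\in C_c^\infty(O;\mathbb C)$, where $C$ depends only on $d,\alpha,\beta,\vartheta$.*

*Proof.* Let $a,b$ be bounded, with disjoint compact supports in $O$. Apply Lemma 3.3 with $\mathbf Y=\mathbf M(x,y)$, and write each $m_{ij}^{pq}$ as an absolutely convergent integral of products $e_\xi(x)e_\eta(y)$. Lemma 3.2, applied to $ae_\xi$ and $be_\eta$, gives
$$\Big|\iint a(x)b(y)M_{ij}(x,y)\,dx\,dy\Big|\le C\varepsilon_*\|a\|_{L^\infty}\|b\|_{L^\infty}.\tag{3.2}$$

Next we allow the supports to overlap. Take a grid of closed cubes of side $s$, and shrink each about its center by the factor $1-s$. Color the shrunken cubes red or blue, independently and with equal probability. Apply (3.2) to the red part of $a$ and the blue part of $b$, and average over the colorings. This bounds one quarter of the integral over those pairs $(x,y)$ that lie in two different shrunken cubes. The remaining pairs in $O\times O$ have measure tending to zero as $s\to0$, and $\mathbf M$ is integrable. Thus (3.2) holds without disjointness, with $4C$ in place of $C$.

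Finally take $a=\partial_i\phi$ and $b=\partial_j\bar\phi$, sum over $i,j$, and use $\langle f,\phi\rangle=\int U\cdot\nabla\phi$. ∎

We can now prove the first inequality in (1.2).

**Theorem 3.5.** *Let Assumption 2.1 hold and fix $\vartheta\in(0,1)$. There is $c>0$ such that every $N$-term load $\tilde f$, $N\ge2$, satisfies*
$$\sup_{\mathbf A\in K(\vartheta)\text{ a.e.}}\big|\mathbb E\,\mathcal E_{\mathbf A}(f)-\mathbb E\,\mathcal E_{\mathbf A}(\tilde f)\big|\ge c\,\frac{N^{-r}}{(\log N)^3}.$$

*Proof.* Zero terms can be added to an expansion, so it suffices to consider large $N$. Denote the supremum by $\varepsilon_0$. We may assume $\varepsilon_0\le1$. Then $\mathbb E\|\tilde f\|_{H^{-1}}^2\le C$ by (2.2).

Assumption 3.1 thus holds with $M=C$ and $\varepsilon=\max\{\varepsilon_0,N^{-r-1}\}$. Apply Theorem 3.4 to the function $\phi$ in (2.5), for which $\langle\tilde f,\phi\rangle=0$. We obtain
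$$cN^{-r}/\log N\le C\varepsilon\log^2N.$$
For large $N$ this excludes $\varepsilon=N^{-r-1}$. Hence $\varepsilon=\varepsilon_0$, and the claim follows. ∎

**Remark 3.6.** Each composite is an $H$-limit of classical designs, that is, of conductivities taking only the values $\alpha\mathbf I$ and $\beta\mathbf I$. Mean energies are continuous under $H$-convergence, by (2.2) and dominated convergence. The lower bound therefore also holds for the supremum over classical designs.

## 4 Near-optimal expansions via low-discrepancy frequencies

For a finite atomic measure $\mu=\sum_j\mu_j\delta_{k_j}\ge0$ on $\mathbb R^d$, define
$$g_\mu(x)=\sum_j\sqrt{\mu_j}\,\big(\xi_j\cos(k_j\cdot x)+\xi_j'\sin(k_j\cdot x)\big),$$
with independent standard normal coefficients. Let $\mathcal E_{\mathbf A}(e_k)$ denote the sum of the energies of the real and imaginary parts of $e_k$. For real $\phi\in H^1_0(\Omega)$, extended by zero, we have
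$$\mathbb E\,\mathcal E_{\mathbf A}(g_\mu)=\int\mathcal E_{\mathbf A}(e_k)\,d\mu(k),\qquad \mathbb E\langle g_\mu,\phi\rangle^2=\int|\hat\phi|^2\,d\mu.\tag{4.1}$$

Such sums are classical in simulation [14], and low-discrepancy frequencies have been used to approximate kernels [4]. What we need in addition is a quadrature estimate that is uniform in $\mathbf A$. We first put $g$ in this form, using the smooth periodization of Bachmayr, Cohen and Migliorati [5].

**Lemma 4.1.** *Under Assumption 2.1, there is a measure $\mu$ on a lattice $\delta\mathbb Z^d$, with $\mu(\{k\})\asymp\Sigma(k)$, such that $g$ and $g_\mu$ have the same law on $\Omega$.*

*Proof.* Take an even $\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$. Write $\chi(z)=\int e^{i\xi\cdot z}\psi(\xi)\,d\xi$, so that $\psi$ is real and $\int\psi=1$. For $L\ge1$, the function $\Gamma(z)\chi(z/L)$ has spectral density
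$$\Sigma_L(k)=\int\Sigma(k-\xi/L)\,\psi(\xi)\,d\xi.$$
By Assumption 2.1(i),
$$\Big|\frac{\Sigma_L(k)}{\Sigma(k)}-1\Big|\le\int\big((1+C_0|\xi|/L)^{C_0}-1\big)|\psi(\xi)|\,d\xi\le\frac12$$
once $L$ is large enough. Expand $\Gamma(z)\chi(z/L)$ in a Fourier series on $[-2L,2L]^d$. With $\delta=\pi/(2L)$, this gives
$$\Gamma(z)=\sum_{k\in\delta\mathbb Z^d}\delta^d\,\Sigma_L(k)\cos(k\cdot z)\qquad\text{on }[-1,1]^d.$$
Set $\mu(\{k\})=\delta^d\Sigma_L(k)$. The two centered Gaussian fields then have the same covariance on $\Omega$. ∎

The *discrepancy* of a finite signed measure $\nu$ on $\mathbb R^d$ is
$$\operatorname{disc}(\nu)=\sup_{y\in\mathbb R^d}\big|\nu\big((-\infty,y_1]\times\dots\times(-\infty,y_d]\big)\big|.$$
We use the following theorem of Aistleitner, Bilyk and Nikolov [1]. For every Borel probability measure $\nu$ on an axis-parallel cube and every $n\ge2$, there are points $l_1,\dots,l_n$ in the cube with
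$$\operatorname{disc}\Big(\nu-\frac1n\sum_{j=1}^n\delta_{l_j}\Big)\le C_d\,\frac{(\log n)^{d-1/2}}n.\tag{4.2}$$

**Algorithm 4.2 (Choice of the expansion).** Let $N\ge8$ and $n=\lfloor N/4\rfloor$.

**Step 1 (Leading frequencies).** Split the measure of Lemma 4.1 as $\mu=\mu^0+\mu^1$, where $\mu^0$ consists of the $n$ atoms with the largest values of $w$.

**Step 2 (Remaining frequencies).** Put $\nu=\langle k\rangle^{-2}\mu^1$, and let $T$ be its mass in the cube $[-n^{r/2},n^{r/2}]^d$. Apply (4.2) to the normalized restriction of $\nu$ to this cube. Set $\tilde\nu=\frac Tn\sum_j\delta_{l_j}$ and $\tilde\mu=\langle k\rangle^2\tilde\nu$. If $T=0$, both measures are zero.

**Step 3 (Load).** Return $\tilde f=f_0+g_{\mu^0}+g_{\tilde\mu}$, with the two fields independent.

The output has at most $N$ independent standard normal coefficients. It can therefore replace the truncated KL sum in the method of [3, §4].

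To analyze it, we need a localized bound on resolvents. The proof uses exponential weights as in Combes and Thomas [7]. The underlying local low-rank structure for rough coefficients is known from Bebendorf and Hackbusch [6].

Fix a design, and let $L_{\mathbf A}=-\operatorname{div}\mathbf A\nabla$ be the Dirichlet operator in complex $L^2(\Omega)$. For $0<t\le1$ put
$$R_t=(1+tL_{\mathbf A})^{-1},\qquad Du=(u,\sqrt t\,\nabla u),\qquad \mathcal T_t=(DR_t)\,R_t^{d+1}\,(DR_t)^*.$$
Divide $\Omega$ into equal cubes $Q$ of side $1/\lceil t^{-1/2}\rceil$. We write $\|\cdot\|_{S_p}$ for the $\ell^p$ norm of the singular values of an operator.

**Lemma 4.3.** *For any two cubes of this partition,*
$$\|1_Q\mathcal T_t1_{Q'}\|_{S_1}\le Ce^{-c\operatorname{dist}(Q,Q')/\sqrt t},$$
*where $c,C$ depend only on $d,\alpha,\beta$.*

*Proof.* Let $u=R_t\phi$, with $\phi$ real and supported in $Q'$. Put $\omega=\exp\big(\operatorname{dist}(\cdot,Q')/(2\sqrt{\beta t})\big)$. Testing the equation with $\omega^2u$ gives, in $L^2$ norms,
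$$\|\omega u\|^2+t\|\omega\mathbf A^{1/2}\nabla u\|^2\le\|\phi\|^2+\sqrt t\,\|\omega u\|\,\|\omega\mathbf A^{1/2}\nabla u\|.$$
The last term is at most half the left-hand side. Hence the operator norm satisfies
$$\|1_QDR_t1_{Q'}\|\le Ce^{-c\operatorname{dist}(Q,Q')/\sqrt t}.\tag{4.3}$$

Equip $H^1(Q)$ with the norm $\|Du\|_{L^2(Q)}$. The cosine basis shows that its embedding into $L^2(Q)$ has singular values at most $\langle j\rangle^{-1}$, $j\in\mathbb N_0^d$. These belong to $\ell^{d+1}$. Thus $\|1_QR_t1_{Q'}\|_{S_{d+1}}$ also obeys the bound (4.3).

Insert $\sum_Q1_Q$ between consecutive factors of $\mathcal T_t$. By Hölder's inequality, a product of $d+1$ operators in $S_{d+1}$ belongs to $S_1$. Summing the exponential bounds over the intermediate cubes proves the claim, with a smaller $c$. ∎

The following inequality of Koksma–Hlawka type holds without any regularity of the design.

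**Theorem 4.4.** *For every design, every finite signed measure $\mu$ on $\mathbb R^d$ and every $t_0\in(0,1]$,*
$$\Big|\int\mathcal E_{\mathbf A}(e_k)\,d\mu(k)\Big|\le C\log(e/t_0)\,\operatorname{disc}\big(\langle k\rangle^{-2}\mu\big)+Ct_0\,|\mu|(\mathbb R^d),$$
*where $C$ depends only on $d,\alpha,\beta$.*

*Proof.* We have $\mathcal E_{\mathbf A}(e_k)=(L_{\mathbf A}^{-1}e_k,e_k)$, and the spectral theorem gives
$$L_{\mathbf A}^{-1}=(d+2)\int_0^1R_t^{d+3}\,dt+(1+L_{\mathbf A}^{-1})R_1^{d+3}.\tag{4.4}$$
Since $\|R_t\|\le1$, the range $t<t_0$ contributes at most $Ct_0|\mu|(\mathbb R^d)$. For the remaining range we study
$$\Phi_t(k)=\langle k\rangle^2(R_t^{d+3}e_k,e_k).$$

Let $\mathcal T_t^{ab}$, $0\le a,b\le d$, be the scalar entries of $\mathcal T_t$, and put $\sigma_{ab}(k)=(\mathcal T_t^{ab}e_k,e_k)$. We claim that for every multi-index $\mathbf j$,
$$\|\partial^{\mathbf j}\sigma_{ab}\|_{L^1(\mathbb R^d)}\le C_{\mathbf j}\,t^{(|\mathbf j|-d)/2}.\tag{4.5}$$
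By the singular value decomposition, the block $1_Q\mathcal T_t^{ab}1_{Q'}$ contributes a sum $\sum_ls_l\,\hat\phi_l\overline{\hat\psi_l}$ to $\sigma_{ab}$. Here $\phi_l\in L^2(Q)$ and $\psi_l\in L^2(Q')$ are unit vectors, and $\sum_ls_l$ is the $S_1$ norm of the block. A common translation of $\phi_l$ and $\psi_l$ leaves the product unchanged, so we may assume $0\in Q$. Leibniz's rule, Cauchy–Schwarz and Plancherel's theorem then give
$$\big\|\partial^{\mathbf j}\big(\hat\phi_l\overline{\hat\psi_l}\big)\big\|_{L^1}\le C_{\mathbf j}\operatorname{diam}(Q\cup Q')^{|\mathbf j|}.$$
Summing over $l$ and $Q'$ with Lemma 4.3 yields $C_{\mathbf j}t^{|\mathbf j|/2}$. There are at most $Ct^{-d/2}$ cubes $Q$, which proves (4.5).

Put $\kappa=\sqrt t\,k$ and $v=(1,i\kappa)/(1+|\kappa|^2)$. Integration by parts shows that $(DR_t)^*(ve_k)=R_te_k$. Hence
$$\Phi_t(k)=t^{-1}\sum_{a,b}(t+|\kappa|^2)\,\bar v_av_b\,\sigma_{ab}(k).$$
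The factors $(t+|\kappa|^2)\bar v_av_b$ and their $\kappa$-derivatives of each order are bounded uniformly in $t\le1$. By (4.5), $\Phi_t$ and all its derivatives are integrable, and
$$\|\partial_1\cdots\partial_d\Phi_t\|_{L^1}\le C/t.$$
In particular $\Phi_t(k)=(-1)^d\int_{y\ge k}\partial_1\cdots\partial_d\Phi_t(y)\,dy$, where $y\ge k$ is meant componentwise. With $\nu=\langle k\rangle^{-2}\mu$, Fubini's theorem gives
$$\Big|\int\Phi_t\,d\nu\Big|\le\frac Ct\operatorname{disc}(\nu).$$
Integrating over $t_0<t<1$ produces the logarithm.

For the last term of (4.4), repeat the argument with $t=1$. There is then only one cube, and inserting the uniformly bounded operator $1+L_{\mathbf A}^{-1}$ between the factors of $\mathcal T_1$ preserves the $S_1$ bound. This term contributes at most $C\operatorname{disc}(\nu)$. ∎

**Theorem 4.5.** *Let Assumption 2.1 hold and let $N\ge8$. The Gaussian $N$-term load of Algorithm 4.2 satisfies*
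$$\operatorname{err}(\tilde f)\le CN^{-r}(\log N)^{d+1/2}.$$

*Proof.* Put $\rho=n^{-r}(\log n)^{d-1/2}$ and $h=f_0+g_{\mu^0}$. By Lemma 4.1 we may take $f=h+g_{\mu^1}$ and $\tilde f=h+g_{\tilde\mu}$, with independent summands. Fix a design and write $\mathcal E=\mathcal E_{\mathbf A}$.

We first compare the mean energies $b=\mathbb E\,\mathcal E(g_{\mu^1})$ and $\tilde b=\mathbb E\,\mathcal E(g_{\tilde\mu})$. By (2.3), $\nu(\mathbb R^d)\le Cn^{1-r}$. Since $\mu$ is finite, the mass of $\nu$ outside the cube in Step 2 is at most $Cn^{-r}$. Therefore
$$\operatorname{disc}(\nu-\tilde\nu)\le C\rho,\qquad \tilde\mu(\mathbb R^d)\le Cn.$$
Theorem 4.4, applied to $\mu^1-\tilde\mu$ with $t_0=n^{-r-1}$, and (4.1) give
$$|\mathbb E\,\mathcal E(f)-\mathbb E\,\mathcal E(\tilde f)|=|b-\tilde b|\le C\rho\log n.\tag{4.6}$$
In particular $b,\tilde b\le C$.

Next we show that both added fields have small covariance operators. Let $g'$ be either $g_{\mu^1}$ or $g_{\tilde\mu}$, and let $b'$ be its mean energy. By (2.3), each half-open unit cube $B$ of the integer grid has $\nu(B)\le Cn^{-r}$. The discrepancy bound then gives $\tilde\nu(B)\le C\rho$. For $\psi\in L^2$ supported in $\overline\Omega$, the Sobolev embedding and Plancherel's theorem yield
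$$\sum_B\sup_B|\hat\psi|^2\le C\|\hat\psi\|_{H^d(\mathbb R^d)}^2\le C\|\psi\|_{L^2}^2.$$
Apply this to $\phi\in H^1_0(\Omega)$ and to its derivatives. By (4.1) and Poincaré's inequality,
$$\mathbb E\langle g',\phi\rangle^2\le C\rho\,\|\nabla\phi\|_{L^2}^2.$$
Thus the covariance operator of $g'$ in the Hilbert space $(H^{-1}(\Omega),\mathcal E)$ has norm at most $C\rho$ and trace $b'$.

Put $X=\mathcal E(h)$ and $Z=\mathcal E(h+g')-X-b'$. Given $h$, the term of $Z$ that is linear in $g'$ has variance at most $C\rho X$. Since $g'$ is Gaussian, $\operatorname{Var}\mathcal E(g')$ is twice the sum of the squared covariance eigenvalues, hence at most $C\rho b'$. It follows that
$$\mathbb E[Z\mid h]=0,\qquad \mathbb E[Z^2\mid h]\le C\rho(1+X).\tag{4.7}$$

To turn (4.7) into an error of order $\rho$ rather than $\sqrt\rho$, we use that $X$ does not concentrate. For every measurable $\varphi\ge0$,
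$$\mathbb E\big[(1+X)\varphi(X)\big]\le C\int_{\mathbb R}\varphi.\tag{4.8}$$
Indeed, one of the first two atoms of $\mu^0$ has a nonzero frequency. Hence $h=h'+\xi_1h_1+\xi_2h_2$, where $h_1,h_2$ are linearly independent functions that do not depend on $n$, and $\xi\in\mathbb R^2$ is standard normal and independent of $h'$. Given $h'$, the variable $X$ is a quadratic polynomial in $\xi$. By (2.2), its Hessian is bounded below by $c\mathbf I$. Such a polynomial maps planar Lebesgue measure to a measure with density at most $C$. Moreover,
$$(1+X)e^{-|\xi|^2/2}\le C\big(1+\|h'\|_{H^{-1}}^2\big).$$
Integrating first in $\xi$ and then in $h'$ proves (4.8).

For real $y,z$ we have
$$0\le(y+z)_+-y_+-z1_{\{y>0\}}\le\min\{|z|,\,z^2/|y|\}.$$
Fix $t\in\mathbb R$, and use this with $z=Z$ and $y=Y:=X+b'-t$. By (4.7),
$$0\le\mathbb E\big(\mathcal E(h+g')-t\big)_+-\mathbb E(X+b'-t)_+\le C\,\mathbb E\big[(1+X)\min\{\sqrt\rho,\,\rho/|Y|\}\big].$$
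The event $|Y|\ge1$ contributes at most $C\rho$. By (4.8), its complement contributes at most
$$C\int_{-1}^1\min\{\sqrt\rho,\,\rho/|y|\}\,dy\le C\rho\log n.$$

Using both choices of $g'$ together with (4.6), we obtain
$$\sup_t\big|\mathbb E(\mathcal E(f)-t)_+-\mathbb E(\mathcal E(\tilde f)-t)_+\big|\le C\rho\log n.$$
The identity $(-x-t)_+=(x+t)_+-(x+t)$ and (4.6) give the same estimate with $-\mathcal E$ in place of $\mathcal E$. All constants are independent of the design, so the theorem follows from (1.1). ∎

Theorems 3.5 and 4.5 prove (1.2). Both proofs apply to either sign of the energy, so (1.2) also holds when the compliance is minimized.

### 4.1 An example involving the exponential covariance

The covariance used in [3] is $\Gamma(z)=\sigma^2\exp(-\sum_i|z_i|/\eta_i)$, with $\sigma,\eta_i>0$. Writing $k^{(i)}$ for the components of $k$, its spectral density is
$$\Sigma(k)=\sigma^2\prod_{i=1}^d\frac{\eta_i}{\pi\big(1+(\eta_ik^{(i)})^2\big)}.$$
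Assumption 2.1(i) follows from the inequality $1+a^2\le(1+b^2)(1+|a-b|)^2$.

To verify (ii), consider the regions $2^{j_i}\le1+|k^{(i)}|<2^{j_i+1}$, $1\le i\le d$, for $j\in\mathbb N_0^d$. Put $J=\max_ij_i$, $l_i=J-j_i$ and $|l|=\sum_il_i$. Such a region has volume comparable to $2^{dJ-|l|}$, and on it
$$w\asymp2^{-(2d+2)J+2|l|}.$$
For fixed $l$, a geometric sum over $J$ shows that the regions meeting $\{w>\tau\}$ have total volume at most
$$C\,\tau^{-d/(2d+2)}\,2^{-|l|/(d+1)}.$$
This is summable in $l$, and the regions with $l=0$ give a matching lower bound for small $\tau$. Hence $r=2+2/d$.

For the planar load of [3], KL truncation therefore underestimates the mean energy of every design by at least $cN^{-2}$. The best $N$-term error lies between
$$c\,N^{-3}(\log N)^{-3}\qquad\text{and}\qquad C\,N^{-3}(\log N)^{5/2}.$$

For a Matérn covariance, $\Sigma$ is a multiple of $(1+\eta^2|k|^2)^{-\nu-d/2}$. Property (i) follows in the same way, and $w\asymp\langle k\rangle^{-2\nu-d-2}$ gives the exponent stated in Example 1.1.

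## 5 Conclusion

For Gaussian loads satisfying Assumption 2.1, we have determined, up to logarithms, the best accuracy with which an $N$-term load can reproduce the energy objective over all designs and risk levels. KL truncation loses the total energy of the omitted frequencies. Redistributing that energy over a low-discrepancy set reduces the error to roughly the energy of a single omitted frequency, and no expansion does substantially better.

The exact power of the logarithm remains open, as does the best rate for an expansion tailored to one level $\gamma<1$. Our constants depend on the covariance, and we have not tested numerically how large $N$ must be for the gain to appear.
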